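\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\diam}{diam}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Regret of Contextual Bandits with Funnel Structure:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the regret bound of Xu, Meisami and Tewari for contextual bandits with {\it funnel structure}. The proof rests on one maximal inequality and one deterministic inequality that holds in every round. It keeps their algorithm, their term for the benefit of multi-task learning and their explicit constants. It also improves the dependence on the probability $\bar p$ of reaching a layer from $1/\bar p^2$ to $1/\bar p$.

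One correction cannot be avoided. If $\bar p$ and the eigenvalue $\bar\lambda$ in the bound are computed over all contexts, the theorem is false: we give two small instances with linear regret. We prove it with these constants computed over the contexts that each arm receives. We also show that a modified algorithm attains the claimed rate, up to a logarithmic factor, without this correction.
\end{abstract}

\section{Introduction}

We consider bandit problems in which a reward is earned only after several consecutive successes. An email, for instance, has to be opened and then clicked before it can lead to a purchase. The agent sees a layer only if all earlier layers succeed, so it has little data on the deep ones.

\citet{xu2021}, hereafter XMT, proposed an optimistic algorithm that shares information between layers. Their main theorem (Theorem 3, stated with explicit constants in their Appendix A.5) bounds its regret by three terms. The first sums the square roots of the sample sizes of all layers of all arms. The second is of lower order. The third is subtracted and measures the benefit of sharing. We give a simpler proof of this bound.

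\paragraph{The original analysis.}
XMT obtain confidence sets from a Rademacher bound, the contraction lemma and an infinite localization iteration. They expand the reward by Taylor's formula, and they count and discard the bad rounds, in which a sample size or an eigenvalue is too small. The remaining regret is split into four sums that are treated separately. We know of no other proof.

Their count of bad rounds treats the contexts sent to an arm as independent draws from the context distribution. The algorithm, however, chooses the arm after seeing the context. This affects the statement as well as the proof. Read literally, the theorem is false (Section \ref{sec:examples}), so what we prove is a corrected statement with the same conclusion.

\paragraph{Cascading bandits.}
A funnel has the reward and feedback of the conjunctive cascades of \citet{kveton2015}. \citet{wang2017} weight the error of each component by the probability of observing it, and our inequality (\ref{equ:tpm}) is an instance of their smoothness condition. Replacing that probability by the indicator of an observation is a step in XMT's proof and the central device of \citet{liu2023}. These works on cascades bound the expected regret of other algorithms. They do not cover XMT's bonus or benefit term.

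\paragraph{Contextual bandits.}
Our confidence sets follow the least-squares argument of \citet{russo2013}. Our comparison of counts with their conditional means is a standard martingale Chernoff bound in the style of \citet{freedman1973}. The determinant argument used for the modified algorithm comes from linear bandits \citep{dani2008,abbasi2011}. Conditions on the diversity of the contexts that reach each arm appear in \citet{bastani2021} and \citet{wu2020}.

\paragraph{Our contributions.}
\begin{enumerate}
    \item We prove XMT's bound for their algorithm, with smaller constants, when $\bar p$ and $\bar\lambda$ refer to the contexts an arm receives (Theorem \ref{thm:main}). The simplification is to bound the regret and the benefit term together, by an inequality valid in every round. No Rademacher complexity, iteration, count of bad rounds or four-way split is needed.
    \item We show that the correction is needed for each of the two constants (Proposition \ref{prop:false}).
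    \item We show that a modified algorithm has the claimed rate under XMT's Assumptions 1--4 alone (Theorem \ref{thm:modified}).
\end{enumerate}

\section{Formulation}

This section fixes the model and the assumptions, and then states the correction.

\paragraph{Contextual bandit with funnel structure.}
There are $A$ arms, each a funnel with $J$ layers. In round $t\in[T]$ a context $x_t\in\mathcal X\subset\R^d$ is drawn from $P_x$, independently of the past, and the agent picks an arm $a_t$. Independent Bernoulli variables $z_{t,1},\dots,z_{t,J}$ are then drawn with means $Z^{a_t}_j(x_t)$. The agent sees the products $r_{t,j}=z_{t,1}\cdots z_{t,j}$, and we set $r_{t,0}=1$. Let $\cH_t$ be the $\sigma$-field of the contexts, actions and observations of the first $t$ rounds.

The indicator that layer $j$ of arm $a$ is observed in round $t$ is $o^t_{a,j}=\one(a_t=a)\,r_{t,j-1}$. Put
$$
n^t_{a,j}=\sum_{s<t}o^s_{a,j},\qquad
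V^t_{a,j}=\sum_{s<t}o^s_{a,j}\,x_sx_s^\top,\qquad
\lambda^t_{a,j}=\frac{\lambda_{\min}(V^t_{a,j})}{n^t_{a,j}\vee1}.
$$
The final count is $N_{a,j}=\sum_{t\le T}o^t_{a,j}$, which XMT write as $n^T_{a,j}$. We fix $\delta\in(0,1)$ and write $L=\ln(24AJT/\delta)>3$ and $\|v\|_V=(v^\top Vv)^{1/2}$.

\paragraph{Assumptions.}
The following are XMT's Assumptions 1--4.

\begin{aspt}[Generalized linear model]
$Z^a_j(x)=\mu(x^\top\theta^*_{a,j})$ for a known function $\mu:\R\to[0,1]$.
\end{aspt}

\begin{aspt}
On a closed interval $\mathcal I$, all difference quotients of $\mu$ lie in $[c_\mu,\kappa]$, where $c_\mu>0$. We write $K=\{\theta: x^\top\theta\in\mathcal I\text{ for all }x\in\mathcal X\}$.
\end{aspt}

\begin{aspt}
$\|x\|_2\le d_x$ for all $x\in\mathcal X$, where $d_x\ge1$.
\end{aspt}

\begin{aspt}[Similarity]
For each arm, $\vect\theta^*_a=(\theta^*_{a,1},\dots,\theta^*_{a,J})$ lies in a known closed set $\Theta_{a,0}\subset K^J$.
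\end{aspt}

We have made some conventions explicit. A bounded function cannot have slope at least $c_\mu$ on all of $\R$, so we name the interval on which it does and fit parameters within $K$. The upper bound $d_x$ can always be taken to be at least $1$. We also take $\mathcal X$ to span $\R^d$, since otherwise $\bar\lambda=0$ below and XMT's bound is empty. Then $K$ is compact, so the optimizers used below exist. Ties are broken by fixed measurable rules.

For $\Theta\subset K^J$, let $\Theta[j]$ be its image in the $j$-th coordinate. Let $P_j(x,\vect\theta)=\prod_{i\le j}\mu(x^\top\theta_i)$, with $P_0=1$.

\paragraph{The constants $\bar p$ and $\bar\lambda$.}
XMT set $\bar p_{a,j}=\E_{x\sim P_x}P_{j-1}(x,\vect\theta_a^*)$ and let $\bar\lambda$ be a lower bound on the eigenvalues of the expected covariance matrix of every layer. We take both constants under the law of the contexts that the arm receives.

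\begin{cond}\label{cond}
The constants $\bar p_{a,j}\in(0,1]$ and $\bar\lambda>0$ satisfy, for all $t,a,j$,
\begin{align*}
\E[o^t_{a,j}\mid\cH_{t-1},a_t]&\ge\bar p_{a,j}\,\one(a_t=a),\\
\E[o^t_{a,j}\,x_tx_t^\top\mid\cH_{t-1},o^t_{a,j}]&\succeq\bar\lambda\,o^t_{a,j}\,I_d .
\end{align*}
\end{cond}

XMT's proof proceeds as if $x_t$ still had law $P_x$ given $\cH_{t-1}$ and $a_t$ (see their Lemmas 6 and 7). Whenever that is so, Condition \ref{cond} holds with their constants. In general it does not follow from Assumptions 1--4. Taking traces at $t=j=1$ shows that it forces $\bar\lambda\le d_x^2/d$.

\section{Supervised learning}

We first recall XMT's estimator and bound its error on adaptively collected data.

\subsection{Multi-task estimator}

\begin{algo}[XMT's estimator with radius $\beta$]\label{algo:mtl}
For arm $a$ in round $t$, do the following. Projections for layer $j$ are taken in the seminorm $\|\cdot\|_{V^t_{a,j}}$.
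\begin{enumerate}
\item For each $j$, let $\tilde\theta^t_{a,j}$ minimize $\sum_{s<t}o^s_{a,j}(z_{s,j}-\mu(x_s^\top\theta))^2$ over $K$. Let $\bar\theta^t_{a,j}$ be its projection onto $\Theta_{a,0}[j]$.
\item Let $\Theta^t_{a,1}=\{\vect\theta\in\Theta_{a,0}:\|\theta_j-\bar\theta^t_{a,j}\|_{V^t_{a,j}}\le\beta\text{ for all }j\}$.
\item Let $\hat\theta^t_{a,j}$ be the projection of $\tilde\theta^t_{a,j}$ onto $\Theta^t_{a,1}[j]$.
\end{enumerate}
If $\Theta^t_{a,1}$ is empty, we set $\hat\theta^t_{a,j}=\bar\theta^t_{a,j}$ and give the set diameter $0$.
\end{algo}

XMT's radius, at their confidence level $\delta/(3AJT)$, is $\rho$ below. We also use a smaller radius $\rho_0$:
\begin{equation}\label{equ:radii}
\rho=\frac{80d_x\sqrt{2dL}}{c_\mu},\qquad
\rho_0=\frac{5\sqrt{dL}}{c_\mu}\le\frac{\rho}{20d_x}.
\end{equation}

\subsection{Upper bound on estimation error}

\begin{lem}\label{lem:conf}
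Suppose that Assumptions 1--4 hold, $\beta\ge\rho_0$ and $T\ge\kappa/c_\mu$. For any rule of choosing arms, with probability at least $1-\delta/4$, for all $t,a,j$,
$$
\vect\theta^*_a\in\Theta^t_{a,1},\qquad
\|\bar\theta^t_{a,j}-\theta^*_{a,j}\|_{V^t_{a,j}}\le\rho_0,\qquad
\|\hat\theta^t_{a,j}-\theta^*_{a,j}\|_{V^t_{a,j}}\le\rho_0 .
$$
\end{lem}

The proof is in Appendix \ref{app:conf}. The restriction on $T$ will not appear in the theorems.

\section{Regret Analysis for Contextual Bandit}

We now state XMT's algorithm and bound, followed by our results.

\paragraph{Extra notation.}
The regret is
$$
R_T=\sum_{t=1}^T\Big[\max_aP_J(x_t,\vect\theta^*_a)-P_J(x_t,\vect\theta^*_{a_t})\Big].
$$
XMT's leading constant is $c_0=\kappa d_x\rho/\bar\lambda$.\footnote{This is the value in their main text, which matches their bonus. Their appendix writes $\delta/AJT$ in place of $\delta/3AJT$ inside $c_0$.} Thus
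\begin{equation}\label{equ:c0}
c_0^2=12800\,dL\,\Big(\frac{\kappa}{c_\mu}\Big)^2\Big(\frac{d_x^2}{\bar\lambda}\Big)^2,
\end{equation}
and both ratios on the right are at least $1$. In particular $c_0>190$.

\subsection{Optimistic algorithm}

\begin{algo}[XMT's bandit algorithm]\label{algo:ucb}
In round $t$, run Algorithm \ref{algo:mtl} with $\beta=\rho$ for each arm and compute the widths
$$
\Delta\mu^t_{a,j}=\kappa\|x_t\|_2\min\Big\{\diam\Theta^t_{a,1},\ \frac{\rho}{\lambda^t_{a,j}(n^t_{a,j}\vee1)^{1/2}}\Big\},
$$
where $\rho/0=\infty$. Play an arm that maximizes the index
$$
P_J(x_t,\hat{\vect\theta}^t_a)
+\sum_j\Delta\mu^t_{a,j}\prod_{i\ne j}\mu(x_t^\top\hat\theta^t_{a,i})
+\sum_{i\ne j}\Delta\mu^t_{a,i}\,\Delta\mu^t_{a,j}.
$$
\end{algo}

The diameter is Euclidean. Everything below also holds if it is replaced by the diameter of $\Theta^t_{a,1}[j]$.

The next lemma, proved in Appendix \ref{app:counts}, contains all that we need about how observations accumulate.

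\begin{lem}\label{lem:counts}
Under Assumptions 1--4 and Condition \ref{cond}, each of the following holds with probability at least $1-\delta/4$, simultaneously for all $a$ and $j$:
\begin{gather}
\sum_{t:a_t=a}\frac{P_{j-1}(x_t,\vect\theta^*_a)}{(n^t_{a,j}\vee1)^{1/2}}\le2.2\sqrt{N_{a,j}}+11L,\label{equ:first}\\
\sum_{t:a_t=a}\frac1{n^t_{a,j}\vee1}\le\frac{2L}{\bar p_{a,j}},\label{equ:second}\\
\lambda^t_{a,j}\ge0.9\,\bar\lambda\quad\text{for all $t$ with }n^t_{a,j}\ge c_0^2.\label{equ:eig}
\end{gather}
The claim about (\ref{equ:first}) holds for any rule of choosing arms, without Condition \ref{cond}.
\end{lem}

\subsection{Regret bound}

XMT measure the benefit of multi-task learning by
$$
\Delta_{a,j}=\sum_{t:a_t=a}P_j(x_t,\hat{\vect\theta}^t_a)\Big[\frac{c_0}{(n^t_{a,j}\vee1)^{1/2}}-\Delta\mu^t_{a,j}\Big].
$$
The full version of their theorem asserts that, with probability at least $1-\delta$,
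\begin{equation}\label{equ:xmt}
R_T\le2\sqrt2\,c_0\sum_{a,j}\sqrt{N_{a,j}}
+\sum_{a,j}\frac{8c_0^2Jd_x^4\ln(6AJT/\delta)}{\bar p_{a,j}^2}
-\sum_{a,j}\Delta_{a,j}.
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions 1--4 and Condition \ref{cond}, with probability at least $1-\delta$, Algorithm \ref{algo:ucb} satisfies
\begin{equation}\label{equ:main}
R_T\le2.6\,c_0\sum_{a,j}\sqrt{N_{a,j}}
+\sum_{a,j}\frac{4.1\,c_0^2JL}{\bar p_{a,j}}
-\sum_{a,j}\Delta_{a,j}.
\end{equation}
In particular, it satisfies (\ref{equ:xmt}).
\end{thm}

The proof is in Appendix \ref{app:main}. For the arm played in round $t$, put
$$
u_j=\frac{c_0}{(n^t_{a_t,j}\vee1)^{1/2}},\qquad U=\sum_ju_j,
$$
and let $D_t$ be the contribution of the round to $R_T+\sum_{a,j}\Delta_{a,j}$. We show that
\begin{equation}\label{equ:round}
D_t\le\frac76\sum_jP_{j-1}(x_t,\vect\theta^*_{a_t})\,u_j+2U^2
\end{equation}
in every round. If $U>1$, this is trivial, which is why no rounds have to be discarded. If $U\le1$, every layer has enough data for (\ref{equ:eig}). The bonus and the benefit of a layer then combine into a weighted average of $u_j$ and its width. Summing (\ref{equ:round}) with (\ref{equ:first}) and (\ref{equ:second}) gives the theorem.

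Condition \ref{cond} is used only to obtain (\ref{equ:second}), (\ref{equ:eig}) and $\bar\lambda\le d_x^2$. So the proof also gives a statement under Assumptions 1--4 alone. With probability at least $1-\delta/2$, (\ref{equ:main}) holds for all $\bar p_{a,j}\in(0,1]$ and $\bar\lambda\in(0,d_x^2]$ for which the realized run satisfies (\ref{equ:second}) and (\ref{equ:eig}). The agent can check these two inequalities from its own data.

\subsection{A modified algorithm}

Condition \ref{cond} can be dropped if the agent maximizes directly over XMT's confidence set.

\begin{algo}\label{algo:mod}
In round $t$, run Algorithm \ref{algo:mtl} with $\beta=\rho_0$ for each arm. Choose $(a_t,\vect\theta^t)$ to maximize $P_J(x_t,\vect\theta)$ over $a\in[A]$ and $\vect\theta\in\Theta^t_{a,1}$, and play $a_t$. If all the sets are empty, make a fixed arbitrary choice.
\end{algo}

Let $\Delta^*_{a,j}$ be $\Delta_{a,j}$ with the weight $P_j(x_t,\vect\theta^*_a)$ in place of $P_j(x_t,\hat{\vect\theta}^t_a)$. This is the form of the benefit term that appears inside XMT's proof.

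\begin{thm}\label{thm:modified}
Under Assumptions 1--4, with probability at least $1-\delta$, Algorithm \ref{algo:mod} satisfies
\begin{equation}\label{equ:mod}
R_T\le\frac{12\kappa dL}{c_\mu}\sum_{a,j}\sqrt{N_{a,j}}+11AJL
\end{equation}
and, for every $\bar\lambda\in(0,d_x^2/d]$,
\begin{equation}\label{equ:mod2}
R_T\le\Big(2.2+\frac19\sqrt{L/d}\Big)c_0\sum_{a,j}\sqrt{N_{a,j}}+12c_0AJL-\sum_{a,j}\Delta^*_{a,j}.
\end{equation}
\end{thm}

The range of $\bar\lambda$ includes the value computed under $P_x$. Thus (\ref{equ:mod2}) is XMT's rate up to a logarithmic factor, with no dependence on $\bar p_{a,j}$. The proof is in Appendix \ref{app:modified} and is not needed for Theorem \ref{thm:main}.

\section{Examples}\label{sec:examples}

This section shows that neither half of Condition \ref{cond} can be removed from Theorem \ref{thm:main}.

\begin{prop}\label{prop:false}
There are instances satisfying Assumptions 1--4, with positive $\bar p_{a,j}$ and $\bar\lambda$ when these are computed under $P_x$, on which Algorithm \ref{algo:ucb} behaves as follows for all $T$ and $\delta$. Every $\Delta_{a,j}$ is nonnegative, and $R_T$ is a fixed positive multiple of a $\mathrm{Binomial}(T,1/2)$ variable.
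\end{prop}

For fixed $\delta$, the right side of (\ref{equ:xmt}) is then at most $O(\sqrt{T\ln T})$. So (\ref{equ:xmt}) fails with probability tending to one, and extra constant or logarithmic factors do not repair it.

Each of the two instances below proves the proposition. Both have two equally likely contexts, two arms, and $d_x=\kappa=c_\mu=1$. As in XMT's Section 4.2, each arm has its own prior set. The set of arm 1 is a single point. Hence its widths vanish, its index is its true value, and $\Delta_{1,j}\ge0$.

\subsection{The reach probability}

Let $d=1$, $J=3$, $\mathcal X=\{-1,1\}$, and $\mu(y)=\frac12+y$ on $\mathcal I=[-\frac12,\frac12]$. Take
$$
\Theta_{1,0}=\{(0.4,0.4,0.4)\},\qquad
\Theta_{2,0}=\{\tfrac12\}\times[-0.05,0.05]^2,\qquad
\vect\theta_2^*=(\tfrac12,0,0).
$$
Under $P_x$, every $\bar p_{a,j}$ is at least $1/4$. Since $x^2=1$, the second half of Condition \ref{cond} holds with $\bar\lambda=1$. Arm 1 has value $0.729$ at $x=1$ and $0.001$ at $x=-1$. Arm 2 has values $0.25$ and $0$.

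Suppose that arm 2 has so far been played only at $x=-1$. Its first layer always fails there, so layers 2 and 3 have no data and $\Theta^t_{2,1}=\Theta_{2,0}$. All its widths are at most $0.15$, and those of layers 2 and 3 are at least $0.1$. At $x=1$ its index is at most
$$
0.55^2+0.15\,(0.55^2+2\cdot0.55)+6\cdot0.15^2<0.65<0.729 .
$$
At $x=-1$ its index is at least $0.1^2>0.001$. By induction, arm 2 is played exactly when $x_t=-1$, and each such round costs $0.001$. In those rounds $\mu(x_t\hat\theta^t_{2,1})=0$, so $\Delta_{2,j}=0$ for all $j$.

\subsection{The eigenvalue}

Let $d=2$, $J=1$, $\mathcal X=\{(1,0),(0,1)\}$, and $\mu(y)=y$ on $\mathcal I=[0,1]$. Take
$$
\Theta_{1,0}=\{(0.1,0.9)\},\qquad
\Theta_{2,0}=\{0\}\times[0,0.3],\qquad
\vect\theta^*_2=(0,0).
$$
Under $P_x$ we have $\bar\lambda=1/2$. The first half of Condition \ref{cond} holds with $\bar p_{a,1}=1$.

As long as arm 2 has been played only at $(1,0)$, we have $\lambda^t_{2,1}=0$ and $\Theta^t_{2,1}=\Theta_{2,0}$, so its width is $0.3$. Its index is $0.3>0.1$ at $(1,0)$ and at most $0.6<0.9$ at $(0,1)$. By induction it is played exactly when $x_t=(1,0)$, and each such round costs $0.1$. Its estimated value there is $0$, so $\Delta_{2,1}=0$.

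\section{Discussion}

We proved XMT's regret bound from a single inequality for each round, after correcting the meaning of two constants. We did not revisit their offline prediction bounds for special prior sets (their Theorems 1 and 2), which the regret bound does not use.

Condition \ref{cond} depends on the algorithm and can be restrictive. Its first half always holds with $\bar p_{a,j}=\inf_xP_{j-1}(x,\vect\theta_a^*)$ if this is positive, as it is for the logistic link. Its second half can fail when an arm is chosen only on a thin set of contexts. The examples trace the need for the condition to two features of the bonus. The products of widths are not weighted by the probability of reaching the layers, and each width is set by the least explored direction whatever the current context. Algorithm \ref{algo:mod} has neither feature, but it has to solve a maximization over the confidence set.

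\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
Freedman, D. (1973).
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
{\em Annals of Probability}, 1(6):910--925.
\end{thebibliography}

\appendix
\section{Proofs}

We use three textbook facts and no result of XMT.
\begin{itemize}
\item A nonnegative supermartingale started at $1$ ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$ \citep{ville1939}.
\item If $\xi$ has mean zero and lies in an interval of length $1$, then $\E e^{s\xi}\le e^{s^2/8}$ for all real $s$ \citep{hoeffding1963}.
\item Any subset of the unit ball of a norm on $\R^d$ contains an $\varepsilon$-net of itself with at most $(1+2/\varepsilon)^d$ points. (Take a maximal $\varepsilon$-separated subset and compare volumes.)
\end{itemize}

\subsection{A maximal inequality}

Call an $(\cH_t)$-adapted sequence $X_1,\dots,X_T$ {\it admissible} if $\E[e^{X_t}\mid\cH_{t-1}]\le1$ for all $t$.

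\begin{lem}\label{lem:max}
Each of the following holds with probability at least $1-\delta/(4AJ)$.
\begin{enumerate}
\item[(a)] For an admissible sequence, $\sum_{s\le t}X_s\le L-\ln(6T)$ for all $t\le T$.
\item[(b)] Let $\phi$ range over a subset of a ball of radius $1$ in some norm on $\R^d$. If $X_t(\phi)$ is admissible for each $\phi$ and $3T$-Lipschitz in $\phi$, then $\sum_{s\le t}X_s(\phi)\le3dL$ for all $t\le T$ and all $\phi$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is Ville's inequality for $\exp\sum_{s\le t}X_s$, since $L-\ln(6T)=\ln(4AJ/\delta)$. For (b), take a union bound over a $1/(3T^2)$-net with at most $(1+6T^2)^d\le e^{2dL}$ points. Moving to the net changes a sum by at most $1$, and $2dL+L-\ln(6T)+1\le3dL$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conf}}\label{app:conf}

Fix $(a,j)$ and drop these subscripts. For $\theta\in K$ put
$$
g_t(\theta)=\mu(x_t^\top\theta)-\mu(x_t^\top\theta^*),\qquad
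\xi_t=z_{t,j}-\mu(x_t^\top\theta^*),
$$
and $X_t(\theta)=o^t\big(2\xi_tg_t(\theta)-\tfrac12g_t(\theta)^2\big)$. Hoeffding's bound, applied given $\cH_{t-1}$, $x_t$ and $o^t=1$, shows that $X_t(\theta)$ is admissible.

Use the norm $\phi\mapsto c_\mu\sup_{x\in\mathcal X}|x^\top\phi|$. Because $\mu$ takes values in $[0,1]$, Assumption 2 puts $K$ within distance $1$ of $\theta^*$. Because $|2\xi_t-g|\le3$ for $|g|\le 1$, the function $X_t$ is Lipschitz with constant $3\kappa/c_\mu\le3T$. So Lemma \ref{lem:max}(b) applies, and it holds for all $(a,j)$ with probability at least $1-\delta/4$.

The loss of $\tilde\theta=\tilde\theta^t$ is at most that of $\theta^*$. This says $\sum_{s<t}o^sg_s(\tilde\theta)^2\le2\sum_{s<t}o^s\xi_sg_s(\tilde\theta)$. Hence
$$
c_\mu^2\|\tilde\theta-\theta^*\|_{V^t}^2\le\sum_{s<t}o^sg_s(\tilde\theta)^2\le2\sum_{s<t}X_s(\tilde\theta)\le6dL,
$$
and so $\|\tilde\theta-\theta^*\|_{V^t}\le\rho_0/2$. By the triangle inequality, the projection of $\tilde\theta$ onto any set containing $\theta^*$ is within $\rho_0$ of $\theta^*$. For the sets $\Theta_{a,0}[j]$ this gives the bound on $\bar\theta^t_{a,j}$, and therefore $\vect\theta_a^*\in\Theta^t_{a,1}$. For the sets $\Theta^t_{a,1}[j]$ it then gives the bound on $\hat\theta^t_{a,j}$. \qed

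\subsection{Proof of Lemma \ref{lem:counts}}\label{app:counts}

Let $Y_t\in[0,1]$ be adapted, let $\cH_{t-1}\subset\cG_t\subset\cH_t$ be $\sigma$-fields, and let $\eta>0$. By convexity and $e^{-\eta}\le1/(1+\eta)$, we have $e^{-\eta Y_t}\le1-\eta Y_t/(1+\eta)$. So $X_t=\frac{\eta}{1+\eta}\E[Y_t\mid\cG_t]-\eta Y_t$ is admissible. With probability at least $1-\delta/(4AJ)$, for all $t\le T$,
\begin{equation}\label{equ:chernoff}
\sum_{s\le t}\E[Y_s\mid\cG_s]\le(1+\eta)\sum_{s\le t}Y_s+(1+1/\eta)\Lambda,
\end{equation}
where $\Lambda=L-\ln(6T)$ in case (a) of Lemma \ref{lem:max} and $\Lambda=3dL$ in case (b). We apply this three times for each $(a,j)$, dropping these subscripts, and take a union bound over $(a,j)$.

For (\ref{equ:first}), take $Y_t=o^t(n^t\vee1)^{-1/2}$, $\cG_t=\sigma(\cH_{t-1},x_t,a_t)$ and $\eta=0.1$. The left side of (\ref{equ:chernoff}) at time $T$ is the left side of (\ref{equ:first}), and $\sum_tY_t=\sum_{k=0}^{N-1}(k\vee1)^{-1/2}\le2\sqrt N$.

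For (\ref{equ:second}), take $Y_t=o^t/(n^t\vee1)$, $\cG_t=\sigma(\cH_{t-1},a_t)$ and $\eta=1$. Here $\sum_tY_t\le1+\ln(2T)\le\ln(6T)$, so the right side of (\ref{equ:chernoff}) is at most $2L$. By Condition \ref{cond}, the left side at time $T$ is at least $\bar p\sum_{t:a_t=a}1/(n^t\vee1)$.

For (\ref{equ:eig}), take $Y_t=o^t(v^\top x_t)^2/d_x^2$, $\cG_t=\sigma(\cH_{t-1},o^t)$ and $\eta=0.1$, where $v$ ranges over Euclidean unit vectors. Since $Y_t$ is $2$-Lipschitz in $v$, case (b) applies. With Condition \ref{cond} it gives
$$
n^t\bar\lambda\le1.1\,v^\top V^tv+33\,dL\,d_x^2\qquad\text{for all $t$ and $v$.}
$$
If $n^t\ge c_0^2$, the last term is at most $0.01\,n^t\bar\lambda$ by (\ref{equ:c0}). Thus $\lambda^t\ge0.9\bar\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We work on the three events of Lemma \ref{lem:counts} and, if $T\ge\kappa/c_\mu$, on the event of Lemma \ref{lem:conf}. Together they have probability at least $1-\delta$.

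Fix a round $t$. For an arm $a$, abbreviate
$$
p_j=\mu(x_t^\top\theta^*_{a,j}),\quad
\hat p_j=\mu(x_t^\top\hat\theta^t_{a,j}),\quad
\epsilon_j=|p_j-\hat p_j|,\quad
w_j=\Delta\mu^t_{a,j},
$$
and write $P_k=p_1\cdots p_k$ and $\hat P_k=\hat p_1\cdots\hat p_k$. Exchanging one factor at a time gives
\begin{equation}\label{equ:tpm}
|P_k-\hat P_k|\le\sum_{j\le k}P_{j-1}\,\epsilon_j\prod_{j<i\le k}\hat p_i .
\end{equation}
Recall that $D_t$ is the regret of the round plus $\sum_j\hat P_j(u_j-w_j)$, evaluated at the played arm. We prove (\ref{equ:round}) in two cases.

\paragraph{Case $U>1$.} Here $D_t\le1+U\le2U^2$.

\paragraph{Case $U\le1$.} Now $n^t_{a_t,j}\ge c_0^2$ for every $j$. In particular $T\ge c_0^2\ge\kappa/c_\mu$, so Lemma \ref{lem:conf} is available.

Consider first any arm $a$. We have $\epsilon_j\le\kappa\|x_t\|_2\|\hat\theta^t_{a,j}-\theta^*_{a,j}\|_2$. The last norm is at most $\diam\Theta^t_{a,1}$, since both points lie in $\Theta^t_{a,1}[j]$. If $\lambda^t_{a,j}>0$, then $\lambda^t_{a,j}\le d_x^2$ and (\ref{equ:radii}) also give
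\begin{equation}\label{equ:euclid}
\|\hat\theta^t_{a,j}-\theta^*_{a,j}\|_2\le\frac{\rho_0}{(\lambda^t_{a,j}n^t_{a,j})^{1/2}}\le\frac1{20}\cdot\frac{\rho}{\lambda^t_{a,j}(n^t_{a,j})^{1/2}} .
\end{equation}
Hence $\epsilon_j\le w_j$. Using (\ref{equ:tpm}) for $k=J$ and then for $k=j-1$,
$$
P_J-\hat P_J\le\sum_j\Big(\hat P_{j-1}+\sum_{i<j}w_i\Big)w_j\prod_{i>j}\hat p_i
\le\sum_jw_j\prod_{i\ne j}\hat p_i+\sum_{i\ne j}w_iw_j .
$$
So the index of every arm is at least its true value. The regret of the round is therefore at most the index of the played arm minus its true value.

Now let $a=a_t$. By (\ref{equ:eig}) and (\ref{equ:euclid}), $w_j\le\frac{10}9u_j$ and $\epsilon_j\le\frac1{18}u_j$. Using $\prod_{i\ne j}\hat p_i\le\hat P_{j-1}$ and $\hat P_j=\hat P_{j-1}\hat p_j$ in the first line, and (\ref{equ:tpm}) in the second,
\begin{align*}
D_t&\le(\hat P_J-P_J)+\sum_j\hat P_{j-1}\big[(1-\hat p_j)w_j+\hat p_ju_j\big]+\Big(\sum_jw_j\Big)^2\\
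&\le\frac1{18}\sum_jP_{j-1}u_j+\frac{10}9\sum_j\Big(P_{j-1}+\frac U{18}\Big)u_j+\frac{100}{81}U^2\\
&\le\frac76\sum_jP_{j-1}u_j+2U^2 .
\end{align*}
This proves (\ref{equ:round}).

\paragraph{Summing over rounds.}
Since $U^2\le J\sum_ju_j^2$, inequalities (\ref{equ:first}) and (\ref{equ:second}) give
$$
R_T+\sum_{a,j}\Delta_{a,j}=\sum_tD_t
\le\sum_{a,j}\Big[\frac76c_0\big(2.2\sqrt{N_{a,j}}+11L\big)+\frac{4c_0^2JL}{\bar p_{a,j}}\Big].
$$
As $\frac76\cdot2.2<2.6$ and $\frac{77}6<0.1c_0$, this yields (\ref{equ:main}). Finally, (\ref{equ:main}) implies (\ref{equ:xmt}), because $2.6<2\sqrt2$, $\bar p_{a,j}\le1\le d_x$, and $4.1\ln(4y)\le8\ln y$ for $y=6AJT/\delta\ge6$. \qed

\subsection{Proof of Theorem \ref{thm:modified}}\label{app:modified}

If $T<\kappa/c_\mu$, then (\ref{equ:mod}) follows from $R_T\le T$. Otherwise we work on the event of Lemma \ref{lem:conf}. Put
$$
\epsilon_{t,j}=|\mu(x_t^\top\theta^t_j)-\mu(x_t^\top\theta^*_{a_t,j})|\in[0,1].
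$$
Every $\vect\theta_a^*$ is a candidate in the maximization. So the regret of round $t$ is at most $P_J(x_t,\vect\theta^t)-P_J(x_t,\vect\theta^*_{a_t})$, and by (\ref{equ:tpm}) this is at most $\sum_jP_{j-1}(x_t,\vect\theta^*_{a_t})\epsilon_{t,j}$. Apply (\ref{equ:chernoff}) with $Y_t=o^t_{a,j}\epsilon_{t,j}$, $\cG_t=\sigma(\cH_{t-1},x_t,a_t)$ and $\eta=0.1$. Outside a further event of probability at most $\delta/4$,
\begin{equation}\label{equ:observed}
R_T\le\sum_{a,j}\Big(1.1\sum_to^t_{a,j}\epsilon_{t,j}+11L\Big).
\end{equation}

Fix $(a,j)$ with $N=N_{a,j}\ge1$. Let $y_1,\dots,y_N$ be the contexts of the rounds in which this layer is observed. Let $\phi_k=c_\mu(\theta^t_j-\theta^*_{a,j})$ for the $k$-th such round $t$. Assumption 2 gives $|y_s^\top\phi_k|\le1$ for all $s$ and $k$. Both $\theta^t_j$ and $\theta^*_{a,j}$ are within $\rho_0$ of $\bar\theta^t_{a,j}$ in $\|\cdot\|_{V^t_{a,j}}$, so $\sum_{s<k}(y_s^\top\phi_k)^2\le100dL$.

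We work in the span of the $y_s$, projecting each $\phi_k$ orthogonally onto it. On this span the matrices
$$
W_k=\frac1N\sum_{s\le N}y_sy_s^\top+\sum_{s\le k}y_sy_s^\top,\qquad 0\le k\le N,
$$
are positive definite, and $\|\phi_k\|^2_{W_k}\le100dL+2\le101dL$. Since $W_N=(N+1)W_0$,
$$
\sum_k\|y_k\|^2_{W_k^{-1}}=\sum_k\Big(1-\frac{\det W_{k-1}}{\det W_k}\Big)\le\ln\frac{\det W_N}{\det W_0}\le d\ln(N+1)\le dL .
$$
By Cauchy--Schwarz,
$$
\sum_to^t_{a,j}\epsilon_{t,j}\le\frac\kappa{c_\mu}\sum_k|y_k^\top\phi_k|\le\frac{\kappa dL}{c_\mu}\sqrt{101N}.
$$
Substituting into (\ref{equ:observed}) proves (\ref{equ:mod}), as $1.1\sqrt{101}<12$.

For (\ref{equ:mod2}), we add the event (\ref{equ:first}), which costs another $\delta/4$. The widths are nonnegative and $P_j\le P_{j-1}$, so $\Delta^*_{a,j}\le c_0(2.2\sqrt{N_{a,j}}+11L)$. By (\ref{equ:c0}) and $\bar\lambda\le d_x^2/d$, we have $12\kappa dL/c_\mu\le\frac19c_0\sqrt{L/d}$ and $11\le c_0$. Adding the bounds on $\Delta^*_{a,j}$ to (\ref{equ:mod}) gives (\ref{equ:mod2}). \qed

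\end{document}
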